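\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,esint,enumitem}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}

\title{Sharp H\"older exponents for solutions to distributed and boundary semilinear elliptic optimal control problems with mixed constraints and non-Lipschitz data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We study semilinear elliptic control problems on a $C^{1,1}$ domain in $\R^N$ with a distributed and a Neumann boundary control. Both controls have strongly convex costs and are bounded from the same side by mixed pointwise constraints. The nonlinearity and the distributed cost are only $\alpha$-H\"older continuous in the state, so Lagrange multipliers may not exist. The remaining data keep their usual smoothness. For $0<\gamma\le1$ we prove that locally optimal distributed controls are $C^{0,\gamma}$ if $\gamma<\frac{2\alpha}{2-\alpha}$, and that locally optimal boundary controls are $C^{0,\gamma}$ if $\gamma<\frac{2(1+\alpha)}{N+4-(N+2)\alpha}$. Examples with a unique global minimizer show that neither bound can be raised when it is below one. In this class, Lipschitz continuity of the distributed control is guaranteed exactly when $\alpha>2/3$. For the boundary control it holds when $\alpha>\frac{N+2}{N+4}$ and can fail when $\alpha<\frac{N+2}{N+4}$.

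\section{Introduction}

Throughout, $\Omega\subset\R^N$, $N\ge2$, is a bounded domain whose boundary $\Gamma$ is $C^{1,1}$. Problem (P) consists in minimizing
\begin{equation}\tag{P.1}
I(y,u,v)=\int_\Omega\big(L(x,y)+Q_1(u)\big)\,dx+\int_\Gamma\big(\ell(x,y)+Q_2(v)\big)\,d\sigma
\end{equation}
over all $y\in H^1(\Omega)\cap C(\overline\Omega)$, $u\in L^p(\Omega)$ and $v\in L^q(\Gamma)$ that satisfy
\begin{align}
&Ay+f(x,y)=u\quad\text{in }\Omega,\qquad \partial_{\nu_A}y=v\quad\text{on }\Gamma,\tag{P.2}\\
&g_1(x,y)+\zeta_1(u)\le0\quad\text{a.e. in }\Omega,\tag{P.3}\\
&g_2(x,y)+\zeta_2(v)\le0\quad\text{a.e. on }\Gamma.\tag{P.4}
\end{align}
Here $A$ is a second-order elliptic operator, $\zeta_1$ and $\zeta_2$ are strictly monotone, and
\[
Q_1(t)=\frac{\lambda_1}{2}t^2+\frac{\lambda_2}{p}|t|^p,\qquad Q_2(t)=\frac{\mu_1}{2}t^2+\frac{\mu_2}{q}|t|^q .
\]
The hypotheses on the data are listed in Section~\ref{sec:ass}.

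Nhu, Tuan, Giang and Huong \cite{NTGH} proved that local minimizers of (P) and their multipliers are Lipschitz continuous. They require $L$ and $f$ to have locally Lipschitz derivatives in $y$. We ask how much of this smoothness can be given up before the optimal controls cease to be Lipschitz.

\medskip
We first recall what is known for differentiable data. Lipschitz continuity of optimal controls under mixed constraints goes back to R\"osch and Tr\"oltzsch \cite{RT}. For simultaneous distributed and boundary control, Kien et al.\ \cite{Kien} obtained H\"older continuity in a special case of (P), and \cite{NTGH} reached Lipschitz continuity. These proofs bootstrap the regularity of the adjoint state and of the multipliers. Vexler \cite{Vexler} has recently derived optimality systems under box constraints for nonmonotone $C^1$ nonlinearities.

For nonsmooth data, the nonlinearity $\max\{0,y\}$ still leads to an adjoint equation with bounded coefficients \cite{CCMW}. This is no longer so below Lipschitz continuity. Christof \cite{Christof} studied the Dirichlet problem with $f=\operatorname{sgn}(y)|y|^\alpha$, obtained an optimality system in a weighted Sobolev space, and asked whether the optimal controls are Lipschitz. In the calculus of variations, minimizers of $\int(|\nabla y|^2+F(x,y))$ with $F$ being $\alpha$-H\"older in $y$ are locally $C^{1,\alpha/(2-\alpha)}$; see Phillips \cite{Phillips} and Giaquinta and Giusti \cite{GG}. We are not aware of a corresponding result for control problems with pointwise constraints.

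\medskip
We let $L$ and $f$ be $\alpha$-H\"older in $y$, with $0<\alpha<1$, and measurable in $x$. We keep the smoothness of the boundary data assumed in \cite{NTGH}, and we suppose that $\zeta_1$ and $\zeta_2$ are monotone in the same direction. The regularity of the controls is then governed by
\begin{equation}\label{eq:exponents}
s_1=\frac{2\alpha}{2-\alpha},\qquad s_2=\frac{2(1+\alpha)}{N+4-(N+2)\alpha}.
\end{equation}
Theorem~\ref{thm:reg} shows, for every local minimizer and $0<\gamma\le1$, that $\bar u\in C^{0,\gamma}(\overline\Omega)$ if $\gamma<s_1$ and $\bar v\in C^{0,\gamma}(\Gamma)$ if $\gamma<s_2$. Theorem~\ref{thm:sharp} gives examples in every dimension which show that neither exponent can be raised when it is below one. The consequences for Lipschitz continuity are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
 & always Lipschitz for & counterexample for\\ \hline
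$\bar y$ & every $\alpha$ & none\\
$\bar u$ & $\alpha>2/3$ & every $\alpha\le2/3$\\
$\bar v$ & $\alpha>\frac{N+2}{N+4}$ & every $\alpha<\frac{N+2}{N+4}$
\end{tabular}
\end{center}
We do not decide whether $\bar v$ is Lipschitz at $\alpha=\frac{N+2}{N+4}$, or whether the exponents $s_i<1$ are attained. Sharpness refers to the class of $\alpha$-H\"older data, and a particular nonlinearity may behave better. The positive result needs neither monotonicity of $f$ nor the sign condition by which \cite{NTGH} verifies Robinson's constraint qualification.

The number $s_1$ is the fourth-order analogue of the exponent in \cite{GG,Phillips}. The dependence of $s_2$ on $N$ has a different origin. If (P.3) is active near $\Gamma$, a narrow spike in $\bar v$ can be flattened cheaply only by changing the state in a much larger region, and the H\"older term can make this unprofitable. Thus for $N\ge3$ the boundary control can be the first to lose Lipschitz continuity, although the rough data act only in the domain. This effect disappears when (P.3) is inactive on $\Gamma$ (Remark~\ref{rem:inactive}).

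Multipliers need not exist for any $\alpha<1$ (Remark~\ref{rem:nomult}), so we argue directly from minimality, as in \cite{GG}. Since $f$ is not Lipschitz, the natural local variations violate the constraints. We repair them with an auxiliary obstacle problem that spreads part of the slack over a larger set. This is a form of partial balayage \cite{GS}. Duality then produces an approximate multiplier on each small ball, and we compare these multipliers across scales.

\medskip
Section~\ref{sec:OC} contains the assumptions, the boundedness of optimal controls and the approximate optimality conditions. The regularity theorem is proved in Section~\ref{sec:reg}, and the examples are constructed in Section~\ref{sec:sharp}.

\paragraph*{Notation.}
We equip $X_1=\overline\Omega$ with Lebesgue measure and $X_2=\Gamma$ with surface measure. Their dimensions are $n_1=N$ and $n_2=N-1$. A pair $z=(z_1,z_2)$ of functions on $X_1$ and $X_2$ is regarded as one function on the disjoint union $X$, so that $\int_Xz=\int_\Omega z_1\,dx+\int_\Gamma z_2\,d\sigma$. A function given on a subset of one $X_i$ is extended to $X$ by zero. We write $B_r(x)$ for Euclidean balls, $\fint$ for averages, $t_\pm=\max\{\pm t,0\}$, and $\Lip(h;D)$ for the Lipschitz constant of $h$ on $D$. The positive constants $c$ and $C$ may change from line to line.

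\section{Standing assumptions, boundedness of optimal controls, and approximate optimality conditions}\label{sec:OC}

\subsection{Standing assumptions}\label{sec:ass}

\begin{enumerate}[label=(A\arabic*)]
\item $\Omega\subset\R^N$, $N\ge2$, is a bounded $C^{1,1}$ domain. Moreover $p>N/2$, $q>N-1$, $p,q\ge2$, and $\lambda_i,\mu_i>0$ for $i=1,2$.
\item $Ay=-\operatorname{div}(a\nabla y)+a_0y$ and $\partial_{\nu_A}y=a\nabla y\cdot\nu$. The matrix $a$ is symmetric, uniformly elliptic and Lipschitz on $\overline\Omega$, and $a_0\in L^\infty(\Omega)$.
\item $L$ and $f$ are Carath\'eodory functions with $L(\cdot,0)\in L^1(\Omega)$ and $f(\cdot,0)\in L^\infty(\Omega)$. There is $\alpha\in(0,1)$ such that, for every $M>0$,
\[
|L(x,y_1)-L(x,y_2)|+|f(x,y_1)-f(x,y_2)|\le C_M|y_1-y_2|^\alpha
\]
for a.e.\ $x\in\Omega$ and all $|y_1|,|y_2|\le M$.
\item $\ell$ and $g_2$ are $C^1$ in $y$, and $\ell(\cdot,0)\in L^1(\Gamma)$. The function $g_1$ is locally Lipschitz on $\overline\Omega\times\R$. The functions $g_2$, $g'_{2y}$ and $\ell'_y$ are locally Lipschitz on $\Gamma\times\R$.
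\item $\zeta_1,\zeta_2:\R\to\R$ have locally Lipschitz derivatives. Either $\inf\zeta_i'>0$ for both $i$, or $\sup\zeta_i'<0$ for both $i$.
\end{enumerate}

The state equation need not be uniquely solvable. A \emph{local minimizer} is therefore understood to be a feasible triple that minimizes $I$ among the feasible triples near it in $(H^1(\Omega)\cap C(\overline\Omega))\times L^p(\Omega)\times L^q(\Gamma)$. When a control-to-state map exists, every locally optimal pair of controls gives such a triple.

\begin{remark}\label{rem:nomult}
Take $A=-\Delta+1$, $f=\ell=g_i=0$, $\zeta_i(t)=t$ and $L=1-\min\{y_+,1\}^\alpha$. Feasible states are nonpositive, so $(0,0,0)$ is the global minimizer. The controls $(t,0)$ with a constant $t>0$ have the state $y=t$. Whatever multipliers are attached to (P.3) and (P.4), these controls change the Lagrangian by $-|\Omega|t^\alpha+O(t)$. Hence no multipliers make the Lagrangian stationary.
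\end{remark}

In this section and the next we assume (A1)--(A5) and fix a local minimizer $(\bar y,\bar u,\bar v)$. Constants may depend on it. After replacing $(y,u,v)$ by $(-y,-u,-v)$ if necessary, both $\zeta_i$ are increasing. With $b_i(x,y)=\zeta_i^{-1}(-g_i(x,y))$, the constraints read
\[
u\le b_1(x,y),\qquad v\le b_2(x,y).
\]
We put
\[
\bar z=(\bar u,\bar v),\qquad w_i=b_i(\cdot,\bar y)-\bar z_i\ge0,\qquad Z_i=Q_i'(\bar z_i),
\]
and call $w_i$ the slack. We also put
\[
\beta=b'_{2y}(\cdot,\bar y),\qquad \BB\eta=\partial_{\nu_A}\eta-\beta\eta .
\]
Linear terms can be moved between $Ay$ and $f$ without affecting (A3). We may therefore assume that $a_0$ is a constant, as large as we wish.

\subsection{The linear equation and an obstacle problem}

For a pair $z$, let $Gz$ be the solution of $A\eta=z_1$, $\BB\eta=z_2$. For $0<R\le1$, let $G_R$ be the same operator with $A+R^{-2}$ in place of $A$. For $x_0\in\overline\Omega$, let $\HH_1(x_0,r)$ be the space of bounded weak solutions of
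\[
Ah=0\quad\text{in }\Omega\cap B_r(x_0),\qquad \BB h=0\quad\text{on }\Gamma\cap B_r(x_0).
\]
For $x_0\in\Gamma$, let $\HH_2(x_0,r)$ be the space of affine functions whose gradient is tangent to $\Gamma$ at $x_0$. We use the following linear results.

\begin{enumerate}[label=(E\arabic*)]
\item If $p_0>N/2$ and $q_0>N-1$, then $G$ maps $L^{p_0}(\Omega)\times L^{q_0}(\Gamma)$ compactly into $H^1(\Omega)\cap C(\overline\Omega)$. Let $0<\gamma<1$. If $z$ is bounded, then $Gz\in C^{0,\gamma}(\overline\Omega)$. If in addition $\beta,z_2\in C^{0,\gamma}(\Gamma)$, then $Gz\in C^{1,\gamma}(\overline\Omega)$.
\item For small $r$, the elements of $\HH_1(x_0,r)$ obey the local maximum principle and, when nonnegative, Harnack's inequality. Both hold up to $\Gamma$, uniformly in $x_0$ and $r$. If $\beta\in C^{0,\gamma}(\Gamma)$ with $0<\gamma<1$, then on $\overline\Omega\cap B_{r/2}(x_0)$
\[
\sup|h|+r\sup|\nabla h|+r^{1+\gamma}[\nabla h]_{C^{0,\gamma}}\le C\fint_{\Omega\cap B_r(x_0)}|h| .
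\]
\item $G$ and $G_R$ have nonnegative symmetric kernels on $\overline\Omega\times\overline\Omega$. With $t=|x-x'|$,
\begin{align*}
G(x,x')&\le C(1+|\log t|)\,t^{2-N},\\
G_R(x,x')&\le C(1+|\log t|)\,t^{2-N}\exp(-ct/R),\\
G(x,x')&\ge G_R(x,x')\ge c\,t^{2-N}\qquad\text{if }t\le3R .
\end{align*}
\end{enumerate}
For (E1) and (E2) see \cite[Lem.~2.4]{CM} and \cite[Chap.~5]{Lieberman}. By \cite[Thms.~1.1 and~1.2]{EW}, the heat kernel of $(A,\BB)$ at time $\tau$ is bounded above and below by expressions of the form $C\tau^{-N/2}\exp(-ct^2/\tau-c'\tau)$, with $c'>0$ because $a_0$ is large. Integrating in $\tau$, with or without the factor $\exp(-\tau/R^2)$, gives (E3).

\begin{lemma}\label{lem:obstacle}
Let $e\in L^p(\Omega)\times L^q(\Gamma)$ and $\kappa\in L^\infty(X)$ be nonnegative. There is a pair $\chi$ with $0\le\chi\le1$ such that $\xi=G(e-\kappa\chi)$ satisfies
\[
0\le\xi\le Ge,\qquad \chi=1\ \text{ a.e. on }\{\xi>0\}\subset X .
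\]
Moreover $\int_X\kappa\chi\le C\int_Xe$, and $\xi\ge G_R(e-\kappa)$ for all $R\in(0,1]$.
\end{lemma}

\begin{proof}
For $\varepsilon>0$ the monotone problem $\xi_\varepsilon=G(e-\kappa\chi_\varepsilon)$, $\chi_\varepsilon=\min\{(\xi_\varepsilon)_+/\varepsilon,1\}$, has a solution. Testing with $(\xi_\varepsilon)_-$ shows that $\xi_\varepsilon\ge0$. Along a sequence $\varepsilon\to0$, the pairs $\chi_\varepsilon$ converge weakly$^*$ to some $\chi$, and $\xi_\varepsilon\to\xi$ uniformly by (E1). Hence $\xi\ge0$, and $\chi=1$ where $\xi>0$. Positivity of $G$ gives $\xi\le Ge$.

By symmetry, $0\le\int_\Omega\xi=\int_X(e-\kappa\chi)\,G(1,0)$, and $c\le G(1,0)\le C$ by (E3). This gives the integral bound. Finally, $(A+R^{-2})\xi\ge e_1-\kappa_1$ and $\BB\xi\ge e_2-\kappa_2$, so the last assertion follows from the positivity of $G_R$.
\end{proof}

\subsection{Boundedness of optimal controls}

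\begin{proposition}\label{prop:bounded}
The controls $\bar u$ and $\bar v$ are bounded.
\end{proposition}

\begin{proof}
The constraints give upper bounds. For $k\ge1+\max_i\sup|Q_i'(b_i(\cdot,\bar y))|$ set
\[
z_i^k=\max\{\bar z_i,(Q_i')^{-1}(-k)\},\qquad e=z^k-\bar z\ge0,\qquad T(k)=\int_Xe .
\]
Then $z_i^k\le b_i(\cdot,\bar y)$, and $Z_i^k:=Q_i'(z_i^k)=\max\{Z_i,-k\}$ satisfies $|Z_i^k|\le k$. The function $T$ is nonincreasing, and $e\to0$ in $L^p(\Omega)\times L^q(\Gamma)$ as $k\to\infty$. By (E1) with $p_0<p$, $q_0<q$ and interpolation, there is $\varepsilon>0$ such that $\sup Ge\le CT(k)^\varepsilon$.

Let $k$ be large and suppose that $T=T(k)>0$. Apply Lemma~\ref{lem:obstacle} with the constant $\kappa=T^{\alpha\varepsilon/2}$. Then
\begin{equation}\label{eq:xi-small}
\xi\le\xi^\alpha\le C\kappa^2\chi\quad\text{a.e. on }X .
\end{equation}
Testing the equation for $\xi$ with the constant $1$ gives
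\begin{equation}\label{eq:mass}
T=(\kappa+O(\kappa^2))\int_X\chi .
\end{equation}
By (A3) and \eqref{eq:xi-small}, the controls that correspond to the state $\bar y+\xi$ are $z^k-\kappa\chi+O(\kappa^2\chi)$. They are feasible for large $k$, since $b_i(\cdot,\bar y+\xi)\ge b_i(\cdot,\bar y)-C\kappa^2\chi_i$. The resulting triple tends to $(\bar y,\bar u,\bar v)$ as $k\to\infty$.

Convexity gives $Q_i(z_i^k)\le Q_i(\bar z_i)-ke_i$, and $Q_i''\le Ck$ within distance $1$ of $z_i^k$. Minimality therefore yields
\[
0\le-kT-\kappa\int_X\chi Z^k+Ck\kappa^2\int_X\chi .
\]
Inserting \eqref{eq:mass}, we obtain $\int_X\chi\,(Z+k)_+\le C_1k\kappa\int_X\chi$. By Chebyshev's inequality, the set $\{Z<-k(1-2C_1\kappa)\}$ has measure at least $\frac12\int_X\chi\ge T/(4\kappa)$.

Put $k'=k(1-\sqrt\kappa)$. The derivative of $(Q_i')^{-1}$ is at least $c/k$ on $[-k,0]$, so $z^{k'}-\bar z\ge c\sqrt\kappa$ on that set. Thus $T(k')\ge cT/\sqrt\kappa$. Consequently there is $k_0$ such that
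\begin{equation}\label{eq:doubling}
T\big(k(1-T(k)^{\alpha\varepsilon/4})\big)\ge2T(k)\qquad\text{for all }k\ge k_0 .
\end{equation}

Enlarge $k_0$ so that $\sum_{l\ge0}(2^{-l}T(k_0))^{\alpha\varepsilon/4}\le\frac12$. Define $k_1=2k_0$ and $k_{j+1}=k_j(1-T(k_j)^{\alpha\varepsilon/4})$. If $k_1,\dots,k_J\ge k_0$, then \eqref{eq:doubling} gives $T(k_j)\le2^{j-J}T(k_0)$ for $1\le j\le J$, and hence $k_{J+1}\ge k_1/2=k_0$. By induction, $T(2k_0)\le2^{1-J}T(k_0)$ for every $J$. So $T(2k_0)=0$, which is the required lower bound.
\end{proof}

Since $\bar y=G(\bar u-f(\cdot,\bar y),\bar v-\beta\bar y)$, it follows from (E1) that $\bar y$ and $\beta$ are $C^{0,\gamma}$ for every $\gamma<1$.

\subsection{Approximate optimality conditions}

Define the bounded functions
\[
\Theta=G\big(0,\ell'_y(\cdot,\bar y)+\beta Z_2\big),\qquad Y_i=Z_i+\Theta,\qquad \Psi_i=Q_i'(b_i(\cdot,\bar y))+\Theta .
\]
They satisfy
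\begin{equation}\label{eq:slack}
0\le\Psi_i-Y_i\le Cw_i\quad\text{on }X_i .
\end{equation}
It is convenient to write $\alpha_1=\alpha$ and $\alpha_2=2$.

\begin{lemma}\label{lem:variation}
There is a constant $C_0$ with the following property. Let $z$ be a pair with $|z|\le4$ and with $\int_X|z|$ sufficiently small. If
\begin{equation}\label{eq:feas}
z_j+C_0|Gz|^{\alpha_j}\le w_j\quad\text{a.e. on }X_j,\ j=1,2,
\end{equation}
then
\begin{equation}\label{eq:var}
0\le\int_XYz+C\int_Xz^2+C\sum_{j=1}^2\int_{X_j}|Gz|^{\alpha_j}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta=Gz$. The state $\bar y+\eta$ corresponds to the controls
\[
u=\bar u+z_1+f(\cdot,\bar y+\eta)-f(\cdot,\bar y),\qquad v=\bar v+z_2+\beta\eta .
\]
By (E1), this triple is close to the minimizer. We have $b_1(\cdot,\bar y+\eta)=b_1(\cdot,\bar y)+O(|\eta|)$ and $b_2(\cdot,\bar y+\eta)=b_2(\cdot,\bar y)+\beta\eta+O(\eta^2)$. Hence \eqref{eq:feas} implies feasibility when $C_0$ is large.

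By (A3), (A4) and Taylor's formula, the increase of $I$ is at most
\[
\int_XZz+\int_\Gamma\big(\ell'_y(\cdot,\bar y)+\beta Z_2\big)\eta
\]
plus the last two terms of \eqref{eq:var}. The integral over $\Gamma$ equals $\int_X\Theta z$ by the symmetry of $G$.
\end{proof}

The next theorem replaces the projection formulas of the differentiable theory.

\begin{theorem}\label{thm:approx}
Let $i\in\{1,2\}$ and $0<s<s_i$. There are $C,r_0>0$ such that, for every $x_0\in X_i$ and $0<r\le r_0$, some $h\in\HH_i(x_0,r)\cup\{+\infty\}$ satisfies
\begin{equation}\label{eq:approx}
\fint_{X_i\cap B_r(x_0)}\big|Y_i-\min\{h,\Psi_i\}\big|\le Cr^s .
\end{equation}
\end{theorem}

\begin{proof}
It suffices to obtain the bound $Cr^{s-2\delta}$ for $s$ close to $s_i$ and all small $\delta>0$. Since $\frac2{N+4}<s_2<2$, we may assume $s>\frac{2}{N+4}$ if $i=2$.

All balls in this proof are centered at $x_0$. Let $D=X_i\cap B_r$ and $n=n_i$. We write $F\lessapprox F'$ if $F\le C_\varepsilon r^{-\varepsilon}F'$ for every $\varepsilon>0$, uniformly in $x_0$ and small $r$. If $\fint_Dw_i\le r^{s-2\delta}$, then $h=+\infty$ works by \eqref{eq:slack}. So assume that
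\begin{equation}\label{eq:much-slack}
\fint_Dw_i\ge r^{s-2\delta}.
\end{equation}

\emph{Step 1: scales.} Let $R=r$ if $i=1$, and $R=r^{1-s/2}$ if $i=2$. Put
\begin{gather*}
m=r^{2s+n},\qquad d(x)=\min\{r+|x-x_0|,R\},\\
M=r^{s+n+2}d^{-N},\qquad \kappa_j=\min\{1,r^{-\delta}m\,d^{-n_j}\}\quad(j=1,2).
\end{gather*}
We claim that, for small $\delta$,
\begin{equation}\label{eq:scales}
m\,d^{2-N}\le M\le r,\qquad M^{\alpha_j}\le r^{5\delta}\kappa_j\quad(j=1,2).
\end{equation}
The first two inequalities follow from $r\le d\le r^{1-s/2}$. For $j=2$ we have $M^2/(m\,d^{1-N})=r^{n+4}d^{-N-1}\le r^2$. For $j=1$, the ratio $M^\alpha/(m\,d^{-N})$ is largest at $d=R$, where it equals
\[
r^{2\alpha-(2-\alpha)s}\quad\text{if }i=1,\qquad r^{1+\alpha-(N+4-(N+2)\alpha)s/2}\quad\text{if }i=2 .
\]
These exponents are positive precisely because $s<s_i$. Together with $M\le r$, this proves \eqref{eq:scales}.

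If $i=2$, we also have $mR^{-N}=r^{(N+4)s/2-1}\le r^\delta$ for small $\delta$. In that case
\begin{equation}\label{eq:kappa-far}
\kappa_j=r^{-\delta}mR^{-n_j}\quad\text{outside }B_R .
\end{equation}

\emph{Step 2: a localized variation.} Let
\[
\mathcal K=\big\{\omega\in L^\infty(D):\ -r^s\le\omega\le\min\{r^s,w_i/2\}\big\},
\]
and let $\omega\in\mathcal K$ satisfy $\int_D\omega h=0$ for all $h\in\HH_i(x_0,r)$. We construct a pair $\varrho$ such that $\varrho$ and $\eta=G(\omega+\varrho)$ vanish outside $B_{2R}$ and
\begin{equation}\label{eq:eta}
|\eta|\lessapprox M,\qquad |\varrho_j|\le\kappa_j/2 .
\end{equation}
Let $\eta_0=G\omega$. By (E3), $|\eta_0|\lessapprox r^{s+n+2-N}\le CM$ in $B_{8r}$.

If $i=1$, then $G(x,\cdot)\in\HH_1(x_0,r)$ for $x\notin B_{2r}$. Hence $\eta_0$ vanishes outside $B_{2r}$, and we take $\varrho=0$.

Let $i=2$ and $8r\le t:=|x-x_0|\le3R$. Apply (E2) to $G(x,\cdot)$ in $B_{t/2}$, and note that the normal component of $x'-x_0$ is $O(r^2)$ for $x'\in D$. It follows that, on $D$, the function $G(x,\cdot)$ differs from an element of $\HH_2(x_0,r)$ by
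\[
\lessapprox r^{1+\gamma}t^{1-N-\gamma}+r^2t^{1-N}\qquad\text{for every }\gamma<1 .
\]
Taking $\gamma$ close to $1$ and using the orthogonality of $\omega$, we get $|\eta_0(x)|\lessapprox r^{s+N+1}t^{-N}\le CM(x)$. Another application of (E2) gives
\[
|\eta_0|+R|\nabla\eta_0|\lessapprox r^{s+N+1}R^{-N}=mR^{2-N}\quad\text{in }B_{2R}\setminus B_R .
\]
Let $\eta=\vartheta\eta_0$, where $\vartheta$ is a standard cutoff that equals $1$ on $B_R$ and is supported in $B_{2R}$. Then $\eta=G(\omega+\varrho)$ with
\[
\varrho_1=-2a\nabla\vartheta\cdot\nabla\eta_0-\eta_0\operatorname{div}(a\nabla\vartheta),\qquad \varrho_2=\eta_0\,\partial_{\nu_A}\vartheta .
\]
Thus $|\varrho_j|\lessapprox mR^{-n_j}$, and \eqref{eq:kappa-far} gives \eqref{eq:eta} for small $r$.

\emph{Step 3: restoring feasibility.} On $D$ define
\[
e=r^{-2\delta}m\,\frac{w_i}{\int_Dw_i}.
\]
By \eqref{eq:much-slack}, $e\le Cr^sw_i\le w_i/2$. Let $\xi$ and $\chi$ be given by Lemma~\ref{lem:obstacle} for $e$ and $\kappa$. We estimate $Ge$ by (E3), using $e\le Cr^s$ at points of $B_{2r}$ and $\int_De=r^{-2\delta}m$ at the other points. With \eqref{eq:scales} this gives
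\begin{equation}\label{eq:xi-upper}
0\le\xi\le Ge\lessapprox r^{-2\delta}M .
\end{equation}

Next we show that $\xi(x)>0$ for $x\in\overline\Omega\cap B_{2R}$. For $x'\in D$ we have $|x-x'|\le3d(x)\le3R$, so
\[
G_Re(x)\ge c\,r^{-2\delta}m\,d(x)^{2-N}.
\]
On the other hand,
\[
G_R\kappa(x)\le r^{-\delta}m\sum_{j=1}^2\int_{X_j}G_R(x,\cdot)\,d^{-n_j}\lessapprox r^{-\delta}m\,d(x)^{2-N}.
\]
To see the last bound, split the integral at $|x-x'|=d(x)/2$. On the inner part $d(x')\ge d(x)/2$, and the integral of the kernel is $\lessapprox d(x)^{n_j+2-N}$. On the outer part $G_R(x,x')\lessapprox d(x)^{2-N}\exp(-c|x-x'|/R)$, and the integral of $d(x')^{-n_j}\exp(-c|x-x'|/R)$ over $X_j$ is $O(|\log r|)$. Therefore $\xi(x)\ge G_R(e-\kappa)(x)>0$ for small $r$.

It follows that $\chi=1$ wherever one of $\eta$, $\varrho$, $\xi$ is nonzero. By \eqref{eq:scales}, \eqref{eq:eta} and \eqref{eq:xi-upper}, we have $|\eta+\xi|^{\alpha_j}\lessapprox r^\delta\kappa_j$. Hence, for small $r$,
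\[
|\varrho_j|+C_0|\eta+\xi|^{\alpha_j}\le\kappa_j\chi_j\quad\text{on }X_j .
\]
The pair $z=\omega+\varrho+e-\kappa\chi$ has $Gz=\eta+\xi$, and $\omega+e\le w_i$ on $D$. Thus $z$ satisfies \eqref{eq:feas}. Also $|z|\le4$, and $\int_X\kappa\chi\le C\int_Xe=Cr^{-2\delta}m$. Since $\int_D\omega^2\le Cm$, Lemma~\ref{lem:variation} gives
\begin{equation}\label{eq:primal}
\int_DY_i\,\omega\ge-Cr^{-2\delta}m .
\end{equation}

\emph{Step 4: duality.} The set $\mathcal K$ is convex and weakly$^*$ compact. The expression $\int_D(Y_i-h)\omega$ is affine in each of $h\in\HH_i(x_0,r)$ and $\omega\in\mathcal K$, and weakly$^*$ continuous in $\omega$. The minimax theorem \cite{Fan} and \eqref{eq:primal} give
\[
\sup_h\min_\omega\int_D(Y_i-h)\omega=\min_\omega\sup_h\int_D(Y_i-h)\omega\ge-Cr^{-2\delta}m .
\]
Computing the minimum on the left pointwise, we find $h\in\HH_i(x_0,r)$ such that
\[
\fint_D\Big(r^s(Y_i-h)_++(h-Y_i)_+\min\{r^s,w_i/2\}\Big)\le Cr^{2s-2\delta}.
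\]
Treating the sets $\{w_i\le2r^s\}$ and $\{w_i>2r^s\}$ separately, we conclude that
\[
\fint_D|\min\{h-Y_i,w_i\}|\le Cr^{s-2\delta}.
\]
Finally, $\min\{h,\Psi_i\}-Y_i=\min\{h-Y_i,\Psi_i-Y_i\}$, so \eqref{eq:slack} completes the proof.
\end{proof}

\section{H\"older and Lipschitz continuity of optimal solutions}\label{sec:reg}

\begin{theorem}\label{thm:reg}
Assume \textup{(A1)--(A5)}. Let $(\bar y,\bar u,\bar v)$ be a local minimizer of \textup{(P)}, and let $s_1,s_2$ be given by \eqref{eq:exponents}. Then $\bar y\in C^1(\overline\Omega)$ and, for $0<\gamma\le1$,
\[
\bar u\in C^{0,\gamma}(\overline\Omega)\quad\text{if }\gamma<s_1,\qquad \bar v\in C^{0,\gamma}(\Gamma)\quad\text{if }\gamma<s_2 .
\]
In particular, $\bar u$ is Lipschitz if $\alpha>2/3$, and $\bar v$ is Lipschitz if $\alpha>\frac{N+2}{N+4}$.
\end{theorem}

Estimate \eqref{eq:approx} determines $h$ only where $h<\Psi_i$. The two lemmas below show that this is enough. In both, $i\in\{1,2\}$ is fixed and $D_r=X_i\cap B_r(x_0)$. The constants do not depend on $x_0\in X_i$.

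\begin{lemma}\label{lem:H}
Let $r$ be small and $h\in\HH_i(x_0,r)$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $t\in\R$,
\[
\sup_{D_{r/2}}|h-t|+r\Lip(h;D_{r/2})\le C\Big(\fint_{D_r}(t-h)_++\inf_{D_{r/2}}(h-t)_++r|t|\Big).
\]
\item For every $\theta\in(0,\frac14)$ there are $C,\tau>0$, independent of $r$ and $h$, with the following property. If $S>0$, $|h|\le S$ on $D_r$, and $x_1\in D_{r/2}$, then
\[
\sup_{D_{r/2}}|h|\le CS\Big(r+\frac1S\fint_{X_i\cap B_{\theta r}(x_1)}|h|\Big)^\tau .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $i=2$, project $D_r$ onto the tangent plane at $x_0$. The image lies between the concentric balls of radii $0.9r$ and $r$. Starting at any $x\in D_{r/2}$ and moving in the direction $-\nabla h$, we find a fixed proportion of $D_r$ on which $h\le h(x)-r|\nabla h|/8$. This bounds $r|\nabla h|$ by the right-hand side of (i), and (i) follows. Part (ii) holds with $\tau=1$, because all norms on the affine functions are equivalent.

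Let $i=1$. Choose $x_*\in\Omega$ at a fixed small distance from $x_0$, and set $h_*=G(x_*,\cdot)/G(x_*,x_0)$. By (E2) and (E3), $h_*\in\HH_1(x_0,r)$ and $|h_*-1|+r|\nabla h_*|\le Cr$ on $D_r$. Replacing $h$ by $h-th_*$ reduces (i) to the case $t=0$. The local maximum principle gives $E:=\sup_{D_{7r/8}}h_-\le C\fint_{D_r}h_-$. Harnack's inequality for the nonnegative solution $h+2Eh_*$ gives $\sup_{D_{3r/4}}|h|\le C(E+\inf_{D_{r/2}}h_+)$. The gradient bound in (E2) completes the proof of (i).

For (ii), make a linear change of variables that turns $a(x_0)$ into the identity, flatten $\Gamma$ if it meets $B_r(x_0)$, and rescale by $r$. Then $h$ solves a conormal problem in a portion of a half-space. The principal coefficients are $O(r)$-close to the identity, and the other coefficients are $O(r)$.

Take an interior ball, or a half-ball centered on the flat boundary, which has a fixed radius and lies well inside this region. Let $\tilde h$ be the harmonic function there that equals $h$ on the spherical boundary and has zero normal derivative on the flat part. Then $|\tilde h|\le S$, and the energy estimate gives $\|h-\tilde h\|_{L^2}\le CrS$. After even reflection, $\tilde h$ obeys the classical three-ball inequality. For smaller concentric balls or half-balls $B''\subset B'$ we obtain
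\[
\|h\|_{L^2(B')}\le CS\big(r+\|h\|_{L^2(B'')}/S\big)^{\tau_0}
\]
with some $\tau_0\in(0,1)$. A chain of boundedly many such sets leads from $B_{\theta r}(x_1)$ to any point of $D_{r/2}$. Iterating along the chain, with $h^2\le S|h|$ at its start and (E2) at its end, proves (ii).
\end{proof}

\begin{lemma}\label{lem:iteration}
Let $0<\gamma\le1$ and $\gamma<s_i$. If $\Psi_i\in C^{0,\gamma}(X_i)$, then $Y_i\in C^{0,\gamma}(X_i)$.
\end{lemma}

\begin{proof}
We drop the index $i$ from $Y_i$ and $\Psi_i$. Fix $s\in(\gamma,s_i)$ and a small $r_0$, and let $r_j=8^{-j}r_0$. Let $h_j$ be given by Theorem~\ref{thm:approx} on $D_{r_j}$, and put $\hat h_j=\min\{h_j,\Psi\}$. Define
\[
P_j=\begin{cases}r_j^{1-\gamma}\Lip(h_j;D_{r_{j+1}})&\text{if }h_j<\Psi\text{ somewhere in }D_{r_{j+1}},\\0&\text{otherwise.}\end{cases}
\]
In both cases, the oscillation of $\hat h_j$ on $D_{r_{j+1}}$ is at most $C(1+P_j)r_j^\gamma$. By \eqref{eq:approx} and Campanato's criterion, it suffices to bound $P_j$ uniformly in $j$ and $x_0$. Since $Y$ and $\Psi$ are bounded, Lemma~\ref{lem:H}(i) with $t=0$ gives $P_0\le C$.

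Suppose that $P_{j+1}>0$. Write $r=r_{j+1}$, $h=h_{j+1}$ and $S=(1+P_j)r^\gamma$. By \eqref{eq:approx},
\begin{equation}\label{eq:consecutive}
\fint_{D_r}|\hat h_{j+1}-\hat h_j|\le Cr^s .
\end{equation}

\emph{A rough bound.} Let $t=\inf_{D_r}\hat h_j$. Then $r|t|\le CS$ and $\fint_{D_r}|\hat h_{j+1}-t|\le CS$. Hence $\fint_{D_r}(t-h)_+\le CS$, and $\hat h_{j+1}\le t+CS$ at some point of $D_{r/2}$. Either $h\le t+CS$ at this point, or $\Psi\le t+CS$ there. In the second case $\Psi\le t+CS$ on all of $D_r$, with a larger $C$, and $h<\Psi$ somewhere in $D_{r/8}$. So in both cases $\inf_{D_{r/2}}(h-t)_+\le CS$. Lemma~\ref{lem:H}(i) gives
\begin{equation}\label{eq:rough}
r\Lip(h;D_{r/2})\le C_2S,\qquad\text{and so}\qquad P_{j+1}\le C_2(1+P_j).
\end{equation}

\emph{A refined bound.} Suppose now that $P_{j+1}\ge P_j\ge P_*$, where $P_*\ge1$ is a large constant. Lemma~\ref{lem:H}(i) on $D_{r/4}$ with $t=\Psi(x_0)$ yields
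\[
S/2\le r\Lip(h;D_{r/8})\le C\sup_{D_{r/4}}(\Psi(x_0)-h)_++Cr^\gamma .
\]
Since $r^\gamma\le S/P_*$, there is $x_1\in D_{r/4}$ with $h(x_1)\le\Psi(x_0)-3c_1S$. Here $c_1>0$ does not depend on $P_*$, once $P_*$ is large. By \eqref{eq:rough} and the H\"older continuity of $\Psi$, there is a fixed $\theta\in(0,\frac18)$ such that, for large $P_*$,
\[
h\le\Psi-c_1S\quad\text{on }D':=X_i\cap B_{\theta r}(x_1).
\]
On $D'$ we therefore have
\begin{equation}\label{eq:visible}
|\hat h_{j+1}-\hat h_j|\ge\min\{|h-h_j|,c_1S\}.
\end{equation}
For large $P_*$, \eqref{eq:consecutive} and \eqref{eq:visible} imply that $|h-h_j|<c_1S$ somewhere in $D'$. Both $h$ and $h_j$ have Lipschitz constant at most $CS/r$ on $D_{r/2}$, so $|h-h_j|\le CS$ on $D_{r/2}$. Using \eqref{eq:consecutive} and \eqref{eq:visible} again, we get
\[
\fint_{D'}|h-h_j|\le Cr^s\le CSr^{s-\gamma}.
\]
Apply Lemma~\ref{lem:H}(ii) to $h-h_j$ on $D_{r/2}$, and then part (i) with $t=0$ on $D_{r/4}$. This gives $r\Lip(h-h_j;D_{r/8})\le CSr^\varepsilon$ with $\varepsilon=\tau\min\{1,s-\gamma\}$. Since $\gamma\le1$, it follows that $P_{j+1}\le(1+Cr^\varepsilon)P_j$.

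In all cases we have shown that
\[
P_{j+1}\le\max\big\{C_2(1+P_*),\ (1+Cr_j^\varepsilon)P_j\big\}.
\]
The product $\prod_j(1+Cr_j^\varepsilon)$ converges, so the $P_j$ are uniformly bounded.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:reg}}]
By Proposition~\ref{prop:bounded} and (E1), the functions $\bar y$, $\Theta$ and $\Psi_i$ are $C^{0,\gamma}$ for every $\gamma<1$. We have $\bar z_i=(Q_i')^{-1}(Y_i-\Theta)$, and $(Q_i')^{-1}$ is Lipschitz. Lemma~\ref{lem:iteration} therefore proves the assertions on $\bar u$ and $\bar v$ for $\gamma<1$.

In particular, $\bar v$ and $\ell'_y(\cdot,\bar y)+\beta Z_2$ are H\"older continuous. By (E1), $\bar y$ and $\Theta$ belong to $C^1(\overline\Omega)$. Thus $\Psi_i$ is Lipschitz, and Lemma~\ref{lem:iteration} applies with $\gamma=1$ whenever $s_i>1$. Finally, $s_1>1$ means $\alpha>2/3$, and $s_2>1$ means $\alpha>\frac{N+2}{N+4}$.
\end{proof}

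\begin{remark}\label{rem:inactive}
If the continuous function $w_1$ is positive on $\Gamma$, then $\bar v$ is Lipschitz for $\alpha>2/3$ in every dimension. To see this, let $x_0\in\Gamma$, let $\vartheta\ge0$ be a standard cutoff for $B_r(x_0)$, and put
\[
\eta=\pm r^{1+\alpha}\vartheta\operatorname{dist}(\cdot,\Gamma),\qquad z=(A\eta,\BB\eta).
\]
For small $r$, condition \eqref{eq:feas} holds with the upper sign, and with both signs if $w_2(x_0)>0$. We have $\int_X|z|\le Cr^{N+\alpha}$ and $\mp\int_\Gamma z_2\ge cr^{N+\alpha}$. The integral $\int_Xz=\int_\Omega a_0\eta$ and the last two terms of \eqref{eq:var} are $o(r^{N+\alpha})$. Letting $r\to0$ in \eqref{eq:var} gives $Y_2(x_0)\le Y_1(x_0)$, with equality if $w_2(x_0)>0$. Hence $Y_2=\min\{Y_1,\Psi_2\}$ on $\Gamma$, and the claim follows.
\end{remark}

\section{Sharpness of the exponents}\label{sec:sharp}

In this section $A=-\Delta+1$, $\ell=g_1=0$ and $\zeta_1(t)=\zeta_2(t)=t$. The numbers $N,p,q,\lambda_i,\mu_i$ are arbitrary subject to (A1).

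\begin{theorem}\label{thm:sharp}
In each case below there are a smooth bounded domain $\Omega$ and functions $y_0,y_d\in C^1(\overline\Omega)$ with $y_0\le0$ such that \textup{(P)} satisfies \textup{(A1)--(A5)} and has a unique global minimizer $(\bar y,\bar u,\bar v)$ with the stated property.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $0<\alpha\le2/3$ and $g_2=0$. Take either
\[
L=(y-y_d(x))^2,\qquad f=-(y_0(x)-y)_+^\alpha,
\]
or $L=(y-y_d(x))^2+(y_0(x)-y)_+^\alpha$ and $f=0$. Then $\bar u$ is not Lipschitz, and $\bar u\notin C^{0,\gamma}(\overline\Omega)$ for $s_1<\gamma\le1$.
\item Let $0<\alpha<\frac{N+2}{N+4}$. Let $g_2=g_2(y)$ be smooth and nondecreasing, with $g_2(0)=0$ and $g_2=-1$ on $(-\infty,-1]$. Take
\[
L=K(y-y_d(x))^2+K|y-y_0(x)|^\alpha,\qquad f=0,
\]
with a suitable constant $K>0$. Then $\bar v\notin C^{0,\gamma}(\Gamma)$ for $s_2<\gamma\le1$. In particular, $\bar v$ is not Lipschitz.
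\end{enumerate}
\end{theorem}

In these problems $L\ge0$, and $f$ and $g_2$ are nondecreasing in $y$ and vanish at $y=0$. They differ from the problems covered by \cite{NTGH} only through the single H\"older term.

We need two inequalities. Their proofs use the local maximum principle with an arbitrary positive exponent and the weak Harnack inequality; see \cite[Chap.~4]{HL}. Balls without a stated center are centered at the origin.

\begin{lemma}\label{lem:hardy}
Let $0<\alpha\le2/3$ and $s=s_1$. If $\eta\in H^1(B_4)$ and $\Delta\eta\in L^2(B_4)$, then
\[
\int_{B_1}|x|^{s-2}\eta_-\le CE,\qquad\text{where }E=\int_{B_4}\big(|\Delta\eta|^2+\eta_-^\alpha+\eta^2\big)
\]
and $C$ depends only on $N$ and $\alpha$.
\end{lemma}

\begin{proof}
For $t\le1$, let $(D,D')$ be either $(B_t,B_{2t})$ or $(B_{2t}\setminus B_t,B_{4t}\setminus\overline B_{t/2})$. Let $P\in H_0^1(D')$ solve $-\Delta P=|\Delta\eta|$. Then $P\ge0$ and $-\eta-P$ is subharmonic. Hence
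\begin{equation}\label{eq:sub}
\eta_-\le P+C\Big(\fint_{D'}\eta_-^\theta\Big)^{1/\theta}\quad\text{in }D,\qquad\theta\in\{\alpha,2\}.
\end{equation}
In the case of balls, the Green potential of $|x|^{s-2}$ in $B_{2t}$ is at most $Ct^s$, so
\[
\int_{B_t}|x|^{s-2}P\le Ct^s\int_{B_{2t}}|\Delta\eta|\le Ct^{s+N/2}E^{1/2}.
\]
If $E\ge1$, the lemma follows with $t=1$ and $\theta=2$.

Let $0<E<1$, and define $t_0$ by $t_0^{N+2s}=E$. Since $\alpha(s+2)=2s$, the choice $t=t_0$, $\theta=\alpha$ gives $\int_{B_{t_0}}|x|^{s-2}\eta_-\le CE$.

Now take the annuli with $t=2^kt_0<1$, $k\ge0$, and let $E'=\int_{D'}(|\Delta\eta|^2+\eta_-^\alpha)$. Distinguishing whether or not $\eta_-\le t^{s+2}$, we see that $t^{s-2}\eta_-\le\eta_-^\alpha+t^{-4}\eta_-^2$. By \eqref{eq:sub} and $\|P\|_{L^2(D')}\le Ct^2\|\Delta\eta\|_{L^2(D')}$,
\[
t^{-4}\int_D\eta_-^2\le CE'+Ct^{N-4}(t^{-N}E')^{2/\alpha}\le CE'.
\]
The last step uses $t^{-N}E'\le t^{2s}$ and $2s(2/\alpha-1)=4$. The sets $D'$ have bounded overlap, so summation over $k$ completes the proof.
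\end{proof}

For the second inequality write $x=(x',x_N)$, $B_R^+=B_R\cap\{x_N>0\}$ and $\Sigma_R=B_R\cap\{x_N=0\}$. Fix a smooth function $\vartheta$ with $0\le\vartheta\le1$, $\vartheta=1$ on $[0,2]$ and $\vartheta=0$ on $[3,\infty)$. For $0<R<1$ put
\begin{gather*}
H=R^{\frac{2(1+\alpha)}{(N+3)(1-\alpha)}},\qquad \rho=R\sqrt H,\\
\varphi_R(x)=\frac{1}{10N}\,\vartheta\Big(\frac{|x|}R\Big)\Big(H-\frac{|x'|^2-(N-1)x_N^2}{R^2}\Big).
\end{gather*}
Then $|\varphi_R|\le1$, and $\varphi_R$ is even in $x_N$ and harmonic in $B_{2R}$. On $\{x_N=0\}$, its positive part is a spike of height $H/(10N)$ and radius $\rho\le R$. A direct computation gives
\begin{equation}\label{eq:spike}
H=\rho^{s_2},\qquad H^2\rho^{N-1}=R^{N+\frac{2\alpha}{1-\alpha}} .
\end{equation}

\begin{lemma}\label{lem:spike}
Let $\eta\in H^1(B_{4R}^+)$ with $A\eta\in L^2(B_{4R}^+)$ and $\partial_\nu\eta\in L^2(\Sigma_{4R})$. Suppose that $A\eta\le0$ in $B_{4R}^+$ and $\partial_\nu\eta\le0$ on $\Sigma_{4R}\setminus\Sigma_\rho$. Then, for every $\varepsilon>0$,
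\[
\int_{\Sigma_{4R}}(\varphi_R)_+\,\partial_\nu\eta\le\int_{B_{4R}^+}|A\eta|+\varepsilon\int_{\Sigma_{4R}}|\partial_\nu\eta|^2+C_\varepsilon\int_{B_{4R}^+}\big(|\eta|^\alpha+\eta^2\big),
\]
where $C_\varepsilon$ does not depend on $R$ or $\eta$.
\end{lemma}

\begin{proof}
Let $J=\int_{B_{4R}^+}|\eta|^\alpha$. If $J\ge H^2\rho^{N-1}$, then $\int_{\Sigma_{4R}}(\varphi_R)_+^2\le CJ$, and Young's inequality gives the assertion.

Let $J<H^2\rho^{N-1}$, and put $D=B_{3R}^+\setminus B_{2R}$. On $\Sigma_{4R}$ we have $\partial_\nu\eta\le0$ wherever $\varphi_R<0$. Since $\partial_\nu\varphi_R=0$, Green's formula gives
\begin{align*}
\int_{\Sigma_{4R}}(\varphi_R)_+\,\partial_\nu\eta&\le\int_{\Sigma_{4R}}\varphi_R\,\partial_\nu\eta=\int_{B_{4R}^+}(\eta A\varphi_R-\varphi_RA\eta)\\
&\le\int_{B_{4R}^+}(|A\eta|+|\eta|)+\frac{C}{R^2}\int_D|\eta| .
\end{align*}

The even extension of $\eta$ is a subsolution for $A$ in $B_{4R}\setminus\overline B_R$. By the local maximum principle, the supremum $S$ of $\eta_+$ on $B_{7R/2}\setminus B_{3R/2}$ is at most $C(R^{-N}J)^{1/\alpha}$. On this annulus $S-\eta$ is a nonnegative supersolution. On every ball $B$ of radius $R/16$ centered in $D$, the weak Harnack inequality gives
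\[
\fint_B(S-\eta)\le C\big(S+\inf_B|\eta|\big)\le C(R^{-N}J)^{1/\alpha}.
\]
Covering $D$ by boundedly many such balls, we obtain
\[
\frac1{R^2}\int_D|\eta|\le CJR^{-2}(R^{-N}J)^{\frac{1-\alpha}{\alpha}}\le CJ,
\]
where the last step uses \eqref{eq:spike}. It remains to note that $|\eta|\le|\eta|^\alpha+\eta^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:sharp}}]
In both parts we first prescribe $\bar u$ and $\bar v$. We let $y_0=\bar y$ be the solution of $A\bar y=\bar u$, $\partial_\nu\bar y=\bar v$, and then choose $y_d$. For a feasible triple $(y,u,v)$ we write $\eta=y-\bar y$ and $\delta I=I(y,u,v)-I(\bar y,\bar u,\bar v)$. We shall prove that $\delta I\ge c\int_\Omega\eta^2$. This gives global optimality and uniqueness, because the state determines both controls.

\smallskip
(a) Let $\Omega=B_5$ and $s=s_1\le1$. Put
\[
\psi(x)=|x|^s\quad\text{if }s<1,\qquad \psi(x)=x_1\log|x|+3|x|\quad\text{if }s=1 .
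\]
In the first case $\Delta\psi=s(s+N-2)|x|^{s-2}$. In the second, $\Delta\psi=Nx_1|x|^{-2}+3(N-1)|x|^{-1}$. In both cases $\psi\in H^1(\Omega)\cap W^{2,1}(\Omega)$, and $0\le-A\psi\le C|x|^{s-2}$ near the origin.

Let $\vartheta_0\in C_c^\infty(B_1)$ equal $1$ near the origin. Let $h=-2-\varepsilon\vartheta_0\psi$, with $\varepsilon>0$ so small that $h\le-1$. Then
\[
Ah=\varepsilon k+k_0,\qquad 0\le k\le C|x|^{s-2},\qquad \operatorname{supp}k\subset B_1,\qquad k_0\in C^\infty(\overline\Omega),
\]
where $k$ does not depend on $\varepsilon$. Define
\[
\bar u=(Q_1')^{-1}(h),\qquad \bar v=(Q_2')^{-1}(-2),\qquad y_d=\bar y+k_0/2 .
\]
Both controls are negative, so $\bar y\le0$ and the triple is feasible. Moreover $\bar y\in C^1(\overline\Omega)$.

For the first choice of $(L,f)$ we have $u-\bar u=A\eta-\eta_-^\alpha$ and $v-\bar v=\partial_\nu\eta$. Green's formula gives $\int_\Omega hA\eta+\int_\Gamma h\,\partial_\nu\eta=\int_\Omega\eta Ah$. Using $Q_1''\ge\lambda_1$, the convexity of $Q_2$, and $h\le-1$, we obtain
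\begin{align*}
\delta I&\ge\int_\Omega\Big(h(u-\bar u)+\frac{\lambda_1}2(u-\bar u)^2+\eta^2-k_0\eta\Big)+\int_\Gamma h\,\partial_\nu\eta\\
&\ge-\varepsilon\int_\Omega k\eta_-+\int_\Omega\Big(\frac{\lambda_1}2(u-\bar u)^2+\eta_-^\alpha+\eta^2\Big).
\end{align*}
For the second choice, $u-\bar u=A\eta$ and the term $\eta_-^\alpha$ comes from $L$, so the same final bound holds.

In both cases $|\Delta\eta|^2\le C((u-\bar u)^2+\eta_-^\alpha+\eta^2)$. By Lemma~\ref{lem:hardy}, $\delta I\ge\frac12\int_\Omega\eta^2$ for small $\varepsilon$. The function $Q_1'(\bar u)=h$ is not Lipschitz, and it is not $C^{0,\gamma}$ for $\gamma>s_1$. Since $Q_1'$ is locally Lipschitz, the same is true of $\bar u$.

\smallskip
(b) Let $\Omega$ be a smooth bounded domain with $\Omega\cap B_1=B_1^+$. For $j\ge1$ let $x^j=(2^{-j},0,\dots,0)$ and $R_j=2^{-j-5}$. The balls $B_{4R_j}(x^j)$ are disjoint and contained in $B_1$. Put $c_0=Q_2'(1)$ and, on $\Gamma$,
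\[
W(x)=\sum_{j\ge1}(\varphi_{R_j})_+(x-x^j),\qquad \bar v=(Q_2')^{-1}(c_0-c_0W)\le1 .
\]
Here $s_2<1$. By \eqref{eq:spike}, $W$ belongs to $C^{0,s_2}(\Gamma)$ and to no $C^{0,\gamma}(\Gamma)$ with $\gamma>s_2$. The same then holds for $\bar v$.

Choose $h\in C^\infty(\overline\Omega)$ equal to $c_0$ near $\Gamma\cup\overline{B_1^+}$, and put
\[
\bar u=(Q_1')^{-1}(\min\{h,0\})\le0,\qquad y_d=\bar y+\frac{Ah}{2K}.
\]
Then $\bar y\in C^1(\overline\Omega)$. The Neumann Green function of $A$ has a positive lower bound. Taking $h$ sufficiently negative on an interior ball, we therefore achieve $\bar y\le-1$. Hence $\bar v+g_2(\bar y)=\bar v-1\le0$, and the triple is feasible.

Every feasible triple has $u\le0$ and $v\le-g_2(y)\le1$. Consequently $A\eta=u\le0$ on $\{h>0\}$, and $\partial_\nu\eta=v-1\le0$ on $\{W=0\}$. Green's formula gives $\int_\Omega\eta Ah=\int_\Omega hA\eta+c_0\int_\Gamma\partial_\nu\eta$. With the convexity of $Q_1$ and $Q_2''\ge\mu_1$, it follows that
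\[
\delta I\ge\int_\Omega h_+|A\eta|-c_0\int_\Gamma W\,\partial_\nu\eta+\frac{\mu_1}2\int_\Gamma|\partial_\nu\eta|^2+K\int_\Omega\big(|\eta|^\alpha+\eta^2\big).
\]
Lemma~\ref{lem:spike} applies around every $x^j$, and $h_+=c_0$ on $B_1^+$. Take $\varepsilon=\mu_1/(2c_0)$ and sum over $j$. This gives
\[
\delta I\ge(K-c_0C_\varepsilon)\int_\Omega\big(|\eta|^\alpha+\eta^2\big).
\]
The choice $K=c_0C_\varepsilon+1$ completes the proof.
\end{proof}

\end{document}
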